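# Cycles in synchronous iterative voting: short proofs and a nine-voter example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kloeckner proved that tie-free cycles of synchronous iterative voting survive small perturbations, and that in Approval Voting the Leader Rule and a modification of it can cycle through bad outcomes. We reprove his three main theorems in full.

The chief simplification concerns the theorem that, for some electorate with four candidates, most sincere and expressive ballot profiles lead to a Leader Rule cycle avoiding the Condorcet winner. The known proof uses seven voter types and a computer enumeration. Ours uses four types, nine voters and a short count by hand. Both numbers are minimal among four-candidate cycles in which the winner always strictly outscores the Condorcet winner.

We also prove the robustness theorem without any fixed point theorem, except when the cycle is an equilibrium, where the statement implies Brouwer's theorem. Last, we reduce the example electing an absolute majority loser to three voter types.

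## 1 Introduction

**Voting after a poll.** Suppose that a poll is published, that all voters revise their ballots in response, and that the revised ballots make up the next poll. This is *synchronous iterative voting*. Kloeckner [Klo20] models it by a map on ballot profiles, the *Polling Dynamics*. He embeds this map in a continuous space, where one can speak of small changes in the behavior of voters.

**Does the Leader Rule find the Condorcet winner?** Laslier's Leader Rule [Las09] tells a voter which candidates to approve, given the two who head the poll. When a Condorcet winner exists, the equilibria of this rule elect her. But repeated polls need not reach an equilibrium. The three main theorems of [Klo20] describe this failure:

- cycles that do not depend on tie-breaking are robust (Theorem A);
- with four candidates, a cycle avoiding the Condorcet winner can attract most sincere, expressive ballot profiles (Theorem B);
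- with three candidates, ties in preferences and a modified rule, a cycle can elect an absolute majority loser (Theorem C).

**Description of the main results.** We give self-contained proofs of all three, with the original lettering.

The main gain is for Theorem B, the only one whose proof needed a computer. The example of [Klo20] has 6131 voters of seven types. Its twelve outcomes are mapped individually, and its 2187 initial ballot profiles are enumerated by machine. We instead let *every voter rank the Condorcet winner first or last*. Her score is then the same in all initial profiles, so the enumeration reduces to two independent events. A cyclic symmetry of the duels gives the dynamics in one formula. The new cycle is tie-free, and the proportion of profiles it attracts, at least $51/81$, exceeds the original $1353/2187$.

For the other two theorems the gain is smaller. The first assertion of Theorem A is proved by Kloeckner's argument, condensed to one inclusion. For the second we use connectedness. This confines Brouwer's theorem to a case where it cannot be avoided, and it shows that the assertion as stated is vacuous for cycles that are not equilibria. Remark 3.2 gives the local version that remains meaningful. Our example for Theorem C is Kloeckner's with one type removed and the weights changed.

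**Brief overview of the literature.** The framework and the three statements come from [Klo20]. So does the idea of placing a narrow Condorcet winner above a majority cycle with wider margins. The expression of Leader Rule scores through duels goes back to [Las09], and our majority cycle is Condorcet's classical one. According to [Klo20], a Leader Rule cycle without a Condorcet winner appears in [Mei18, Exercise 8.4.4]. Small synchronous cycles for Plurality, with lower bounds on the number of voters involved, are studied in [WBW26]. We know of no other proof of Theorem B.

## 2 Polling dynamics with discrete or continuous space

We recall the definitions of [Klo20].

### 2.1 Common notations

There are finite sets $A$ of candidates and $\mathcal B$ of ballots, and $n$ voter types. Type $i$ has a weight $w_i>0$, its number of voters, and a preference $\succsim_i$, which is a weak order on $A$. We write preferences from best to worst, with tied candidates in parentheses.

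Let $M(\alpha,\beta)$ be the total weight of the types that strictly prefer $\alpha$ to $\beta$. Candidate $\alpha$ *dominates* $\beta$ if $M(\alpha,\beta)>M(\beta,\alpha)$. A *Condorcet winner* dominates all other candidates. An *absolute majority loser* is dominated by all others and is ranked last, possibly tied, by a strict majority of the voters.

### 2.2 Discrete space

Fix a set $\mathcal O$ of outcomes, a winner map $W:\mathcal O\to A$ and an information function $g:\mathcal B^n\to\mathcal O$. Each type has a heuristic $\sigma_i:\mathcal O\to\mathcal B$, and we put $\sigma=(\sigma_1,\dots,\sigma_n)$. The *Polling Dynamics* on ballot profiles and its *shifted* version on outcomes are
$$\varphi=\sigma\circ g,\qquad \psi=g\circ\sigma .$$
An *equilibrium* is a fixed point. Since $\varphi^{j+1}=\sigma\circ\psi^j\circ g$, a cycle of $\psi$ gives a cycle of $\varphi$ with the same outcomes. A ballot profile leads to the latter exactly when its outcome leads to the former.

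### 2.3 Continuous space

Each type has a set $\mathcal B_i\subset\mathcal B$ of *admissible* ballots. A *state* $p=(p^i_B)$ gives, for each type $i$, the proportion of its voters casting each admissible ballot $B$. The states form a product of simplices $\mathcal P$, which we equip with the supremum norm.

An admissible ballot profile $\mathbf B$ defines an *extreme state* $\pi(\mathbf B)$, all of whose coordinates are $0$ or $1$. Distinct extreme states are at distance $1$.

A map $G:\mathcal P\to\mathcal O$ *extends* $g$ if $G\circ\pi=g$. A *continuous-space (CS) Polling Dynamics* is any map $\Phi:\mathcal P\to\mathcal P$, continuous or not. When the heuristics pick only admissible ballots, the one associated with $\varphi$ is
$$\Phi_0=\pi\circ\sigma\circ G .$$
We set $D(\Phi,\Phi_0)=\sup_{p\in\mathcal P}\|\Phi(p)-\Phi_0(p)\|$.

## 3 Robustness of tie-free cycles

**Definition 3.1.** A cycle of $\varphi$ is *tie-free* if, for each of its ballot profiles $\mathbf B$, the maps $W\circ G$ and $\sigma\circ G$ are constant on a neighborhood of $\pi(\mathbf B)$ in $\mathcal P$.

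The only outside result used in this paper is Brouwer's theorem [Bro11]: *a continuous map from a non-empty compact convex subset of $\mathbb R^d$ to itself has a fixed point.*

**Theorem A.** *Suppose that $G$ extends $g$ and that the heuristics pick only admissible ballots. Let $\mathbf B^j=\varphi^j(\mathbf B^0)$, $j\ge0$, be a tie-free cycle of period $k$. There is $\varepsilon>0$ such that every CS Polling Dynamics $\Phi$ with $D(\Phi,\Phi_0)\le\varepsilon$ satisfies the following.*

1. *If $p^0\in\mathcal P$ and $\|p^0-\pi(\mathbf B^0)\|\le\varepsilon$, then $W\circ G(\Phi^j(p^0))=W\circ g(\mathbf B^j)$ for all $j\ge0$.*
2. *If $\Phi$ is continuous, then some $p^0\in\mathcal P$ with $\|p^0-\pi(\mathbf B^0)\|\le\varepsilon$ satisfies $\Phi^k(p^0)=p^0$.*

*Proof.* Let $K(\mathbf B)$ be the closed ball in $\mathcal P$ of radius $\varepsilon$ around $\pi(\mathbf B)$. Choose $\varepsilon<\frac12$ so that $W\circ G$ and $\sigma\circ G$ are constant on each of the finitely many balls $K(\mathbf B^j)$. On $K(\mathbf B^j)$ the winner is then $W\circ g(\mathbf B^j)$, and $\Phi_0$ equals $\pi(\mathbf B^{j+1})$. Hence
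$$\Phi\big(K(\mathbf B^j)\big)\subset K(\mathbf B^{j+1}),\tag{1}$$
which proves the first assertion.

The balls $K(\mathbf B)$ around all extreme states are closed, disjoint and finite in number. They cover $\Phi(\mathcal P)$, because $\Phi_0$ takes only extreme values. If $\Phi$ is continuous, then $\Phi(\mathcal P)$ is connected and lies in just one of them. By (1) it meets every $K(\mathbf B^j)$, so the cycle is an equilibrium and $\Phi(\mathcal P)\subset K(\mathbf B^0)$. Any fixed point of $\Phi$ is then a suitable $p^0$, and Brouwer's theorem provides one. ∎

**Remark 3.2.** If the cycle is not an equilibrium, the second assertion thus holds because no continuous $\Phi$ is close enough to $\Phi_0$. This extends the observation of [Klo20, Section 6] that $\Phi_0$ is discontinuous unless it is constant.

To obtain a meaningful statement for such cycles, assume only that $\Phi$ is continuous and $\varepsilon$-close to $\Phi_0$ *on each ball $K(\mathbf B^j)$*. Then (1) still holds. So $\Phi^k$ maps the compact convex set $K(\mathbf B^0)$ continuously to itself, and has a fixed point there. This last step is Kloeckner's.

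**Remark 3.3.** No proof can dispense with Brouwer's theorem for equilibria, since the second assertion implies it. Take one voter type and one outcome. Then $\mathcal P$ is a simplex, of any dimension we like, and $\Phi_0$ is constant, equal to a vertex $v$.

Put $\delta=\min(\varepsilon,1)$ and $h(p)=(1-\delta)v+\delta p$, and let $R$ be the Euclidean nearest-point retraction of $\mathcal P$ onto $h(\mathcal P)$. For any continuous $f:\mathcal P\to\mathcal P$, the map $h\circ f\circ h^{-1}\circ R$ is continuous and $\varepsilon$-close to $\Phi_0$. It therefore has a fixed point $p\in h(\mathcal P)$, and $f$ fixes $h^{-1}(p)$.

## 4 Bad cycles in Approval Voting

A ballot is now a subset of $A$, and the *score* $r_\alpha$ is the number of voters approving $\alpha$. At a state $p$ this means $r_\alpha=\sum_i\sum_{B\ni\alpha}w_ip^i_B$. Candidates are ranked by score, with ties broken alphabetically. The outcome is the pair $\omega\rho$ formed by the winner and the runner-up.

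A ballot is *sincere* if, whenever it contains a candidate, it contains all strictly preferred ones. It is *expressive* if it is neither empty nor all of $A$.

### 4.1 First example: the Leader Rule with nine voters

Assume that preferences have no ties. Given the outcome $\omega\rho$, a voter following the *Leader Rule* approves all candidates she prefers to $\omega$. She also approves $\omega$ if and only if she prefers $\omega$ to $\rho$. The next scores are therefore
$$r_\alpha=M(\alpha,\omega)\quad(\alpha\neq\omega),\qquad r_\omega=M(\omega,\rho).\tag{2}$$

**Theorem B.** *There is a preference profile on four candidates, without ties and with a Condorcet winner, for which the Polling Dynamics of the Leader Rule has a cycle that never elects the Condorcet winner. Moreover, a majority of the sincere, expressive ballot profiles lead to this cycle.*

*Proof.* Take
$$\begin{array}{cccc}
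Z&Y&X&V\\
3&3&2&1\\ \hline
a&d&a&c\\
b&c&c&b\\
d&b&b&d\\
c&a&d&a
\end{array}$$
Five voters rank $a$ first and four rank her last, so she wins every duel by $5$ to $4$. Deleting $a$ leaves the orders $bdc$, $dcb$, $cbd$, with three voters each. Thus, writing
$$b'=c,\qquad c'=d,\qquad d'=b,$$
each candidate $\omega\ne a$ loses to $\omega'$ and beats $\omega''$, both by $6$ to $3$.

*Every outcome not electing $a$ leads to the same cycle.* Let $\omega\neq a$. By (2), the scores following $\omega\rho$ are
$$r_{\omega'}=6,\qquad r_a=5,\qquad r_{\omega''}=3,\qquad r_\omega=M(\omega,\rho).$$
If $\rho\ne\omega''$, then $r_\omega\le4$ and $\psi(\omega\rho)=\omega'a$. These outcomes therefore go straight into the cycle
$$ba\mapsto ca\mapsto da\mapsto ba .$$
If $\rho=\omega''$, then $\omega$ and $\omega'$ share the top score $6$. This gives $dc\mapsto bd\mapsto bc$ and $cb\mapsto cd$, and both $bc$ and $cd$ fall under the previous case.

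*Most initial profiles do not elect $a$.* In a sincere, expressive profile, each type approves its top one, two or three candidates. There are $3^4=81$ such profiles, and $a$ scores exactly $5$ in all of them. She loses in each of the following cases:

- $Z$ approves three candidates, so that $d$ gets $6$ votes from $Z$ and $Y$;
- $Y$ and $X$ each approve at least two, so that $c$ gets $6$ votes from $Y$, $X$ and $V$.

Avoiding both cases leaves $2$ choices for $Z$, $9-4=5$ for the pair $(Y,X)$ and $3$ for $V$, that is, $30$ profiles. Hence at least $51$ of the $81$ profiles lead to the cycle. ∎

The example is also robust, with an explicit constant.

**Corollary 4.1.** *In this electorate, let the admissible ballots be the sincere ones, and let $0<\varepsilon<1/18$. Suppose that $D(\Phi,\Phi_0)\le\varepsilon$ and that $p^0$ is within $\varepsilon$ of an extreme state of the cycle. Then the winners along the $\Phi$-orbit of $p^0$ run periodically through $b,c,d$.*

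*Proof.* At each ballot profile $\mathbf B$ of the cycle, the four scores are $6,5,4,3$. On $K(\mathbf B)$, a proportion at most $\varepsilon$ of each type casts a different ballot, so each score moves by at most $9\varepsilon<\frac12$. The outcome is therefore constant on $K(\mathbf B)$, and the proof of Theorem A applies with this $\varepsilon$. ∎

The next result, which is not needed above, shows that the example cannot be made smaller unless ties are broken against the Condorcet winner.

**Proposition 4.2.** *Consider four candidates, preferences without ties, and a Condorcet winner $a$. Suppose that the Leader Rule has a cycle in which the winner always scores strictly more than $a$. Then there are at least four voter types. If the weights are integers, there are at least nine voters.*

*Proof.* Let $w$ be the total weight. The winner cannot be the same candidate $\omega$ throughout the cycle. Otherwise (2) shows that each runner-up $\rho$ satisfies $M(\rho,\omega)\ge M(a,\omega)>w/2$. At the next step $\omega$ would score $M(\omega,\rho)<w/2$, which is less than the score of $a$.

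When the winner changes from $\omega$ to $\alpha$, (2) gives
$$M(\alpha,\omega)>M(a,\omega)>w/2.\tag{3}$$
These changes trace a closed walk in the majority graph on the three candidates other than $a$. That graph is thus a directed triangle, and all three of its edges satisfy (3). No voter supports all three edges, so their supports add up to at most $2w$. With integer weights each support is at least $(w+3)/2$, whence $w\ge9$.

Any two of the three supporting majorities share a type, and that type is absent from the third. This yields three distinct types. If there were no others, these majorities would be the three pairs of types. A single type would then be a minority, so every majority would weigh at least as much as the lightest pair. This contradicts (3) for the edge supported by that pair. ∎

### 4.2 Second example: electing an absolute majority loser

We now allow ties in preferences. Under Kloeckner's *Modified Leader Rule*, a voter approves all candidates she strictly prefers to $\omega$. She adds the indifference class of $\omega$ if she strictly prefers $\omega$ to $\rho$, or if this class is her top one. These ballots are sincere.

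**Theorem C.** *There are a preference profile on three candidates, with ties allowed, and sincere heuristics such that:*

- *a Condorcet winner and an absolute majority loser exist;*
- *the Polling Dynamics has a $2$-cycle, one ballot profile of which elects the absolute majority loser;*
- *some equilibrium does not elect the Condorcet winner;*
- *only one in four of the sincere, expressive ballot profiles leads neither to this cycle nor to this equilibrium.*

The count in [Klo20] includes only ballots that do not separate tied candidates. We prove the last item both with and without this restriction.

*Proof.* Let all voters follow the Modified Leader Rule, with preferences
$$\begin{array}{ccc}
Z&Y&X\\
3&2&4\\ \hline
a&b&c\\
b&a&(ab)\\
c&c&
\end{array}$$
Candidate $a$ dominates $b$ by $3$ to $2$. Both dominate $c$ by $5$ to $4$, and five of the nine voters rank $c$ last. So $a$ is the Condorcet winner and $c$ is an absolute majority loser.

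Type $X$ responds to every outcome with $\{c\}$, and the whole dynamics is as follows.

| Outcome | Ballot of $Z$ | Ballot of $Y$ | $(r_a,r_b,r_c)$ | Next outcome |
|---|---|---|---|---|
| $ab$ or $ba$ | $\{a\}$ | $\{b\}$ | $(3,2,4)$ | $ca$ |
| $ca$ or $cb$ | $\{a,b\}$ | $\{a,b\}$ | $(5,5,4)$ | $ab$ |
| $bc$ | $\{a,b\}$ | $\{b\}$ | $(3,5,4)$ | $bc$ |
| $ac$ | $\{a\}$ | $\{a,b\}$ | $(5,2,4)$ | $ac$ |

The table shows the $2$-cycle $ab\leftrightarrow ca$ and the equilibrium $bc$. Only the outcome $ac$ avoids both. Its four rows are exactly the sincere, expressive profiles that do not separate tied candidates, and one of them has outcome $ac$.

If $X$ may also cast $\{c,a\}$ or $\{c,b\}$, there are twelve profiles, all with $r_c=4$. The outcome is $ac$ exactly when $r_b<4\le r_a$. This requires that neither $Z$ nor $X$ approve $b$, and that $Y$ or $X$ approve $a$. Three of the twelve profiles do so. ∎

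**Remark 4.3.** The tie in the second row disappears if we add a type of weight $\frac12$ with preference $a(bc)$, the type that Kloeckner uses for this purpose. It always votes $\{a\}$. The last column of the table is unchanged, $a$ and $c$ keep their status, and the scores in each row become distinct. The cycle is then tie-free, so Theorem A applies to it.

## 5 Conclusion

The three main theorems of [Klo20] can be checked entirely by hand. For tie-free cycles, persistence of the sequence of winners follows from the single inclusion (1). For the Leader Rule, the failure to converge already occurs when a bare majority ranks one candidate first, everyone else ranks her last, and the other three candidates form Condorcet's cycle. Nine voters are enough for this to happen robustly, and from most sincere, expressive starting ballots.
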